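# AN ELEMENTARY PROOF OF THE ERROR BOUND FOR POISSON MATRIX COMPLETION WITH NUCLEAR NORM AND TOTAL VARIATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the error bound of Qiu, Ng and Zhang for Poisson matrix completion by maximum likelihood under nuclear norm and total variation (TV) constraints. As in their work, the entries are bounded, the true matrix is feasible, the background intensity is positive, and the sampling is Bernoulli. We round the error matrix at random to a member of a fixed finite set, apply a scalar Chernoff bound to each member, and average. No symmetrization, contraction principle or random matrix estimate is needed. The resulting bound has no logarithmic factor and is polynomial in the maximal intensity. It implies the original bound with an explicit constant that depends only on the background, and an example shows that this constant cannot stay bounded as the background tends to zero.

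*Mathematics subject classification:* 15A83, 60E15, 62H12.

*Key words:* Low-rank matrix completion, Poisson observations, Nuclear norm, Total variation, Randomized rounding.

## 1. Introduction

Poisson matrix completion asks for an estimate of a matrix of intensities from counts recorded at a random subset of its entries. In photon-limited imaging, this matrix is often both close to low rank and piecewise smooth. Qiu, Ng and Zhang [16] therefore maximized the likelihood under a nuclear norm constraint and a TV constraint together. Their main theorem [16, Theorem 4.1] bounds the mean square error in terms of the more favorable of the two constraints.

The proof in [16] follows Cao and Xie [3], who adapted the analysis of one-bit matrix completion by Davenport *et al.* [7]. It bounds a high moment of the uniform deviation of the likelihood by symmetrization and the contraction principle. This leaves two further quantities to estimate: the moments of the largest Poisson count, and those of the spectral norm of a sparse random sign matrix. The latter estimate rests on a theorem of Seginer [17]. A discrete Sobolev inequality [13] then handles the TV constraint, and two comparisons with the Hellinger distance lead to the Frobenius norm.

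Other arguments are known for related estimators. The restricted strong convexity method [9, 10, 14] also relies on empirical process inequalities and on the norm of a random matrix. McRae and Davenport [12] gave short reductions to such a norm, but their estimators do not maximize the likelihood. Soni *et al.* [18] used an information-theoretic argument for an estimator that is itself defined over a discrete set of candidates.

In this paper, we analyze the estimator of [16] by a finite union bound. Each row and each column of the error matrix is encoded by one integer and $k$ random signs. The decoded matrix reproduces the entries and their squares *in expectation*, with an average error of order $1/k$, and there are only $2^{(k+2)(n_1+n_2)}$ codes. One Chernoff bound per code controls the sampling and the Poisson noise together, and optimizing $k$ gives the theorem. Beyond the singular value decomposition (SVD), the proof uses only calculus and Markov's inequality. It invokes no result from the references.

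Several of the ideas are borrowed. Averaging over a random discretization is Maurey's method [15]. Its use for likelihood estimators, where unbiasedness cancels the first-order error, comes from Barron *et al.* [2] and Chatterjee and Barron [6]. Catoni and Giulini [4] combine random perturbations with truncated variance corrections. Encoding angles by random hyperplanes comes from Goemans and Williamson [8] and Charikar [5]; see also Alon and Klartag [1]. For the smaller max-norm ball, Srebro and Shraibman [19] used rank-one sign matrices, and Lee *et al.* [11] used Maurey's method inside an entropy integral. The step that we have not found elsewhere is Lemma A.2. It reaches the nuclear norm ball by recording the row and column weights in the code, together with a capped bound on each rounding error.

Section 2 fixes the notation and Section 3 recalls the model. The error bounds are stated and discussed in Section 4, and Section 5 concludes. Appendix A contains two lemmas on matrices, and Appendix B contains the proof of the main theorem.

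## 2. Preliminaries

For $X\in\mathbb R^{n_1\times n_2}$, we write $\|X\|_F$ for the Frobenius norm and $\|X\|_*$ for the nuclear norm. The TV seminorm is

$$
\|X\|_{\rm TV}=\sum_{i,j}\sqrt{(X_{(i+1)j}-X_{ij})^2+(X_{i(j+1)}-X_{ij})^2},
$$

where a difference that leaves the matrix is set to zero. The Euclidean norm of a vector $u$ is $|u|$, and $\mathbf 1$ is the all-ones matrix. Throughout,

$$
n=n_1+n_2,\qquad N=n_1n_2,\qquad n_m=\max\{n_1,n_2\}.
$$

In entrywise computations we omit the subscript $ij$.

## 3. Matrix Completion with Poisson Observations

Fix $\beta,c,r,\tau>0$ and $0<m\le N$. The unknown matrix $\bar X$ belongs to

$$
\mathfrak D=\big\{X\in\mathbb R^{n_1\times n_2}\ \big|\ 0\le X_{ij}\le\beta,\ \|X\|_*\le\beta\sqrt{rN},\ \|X\|_{\rm TV}\le\tau\big\}.
$$

The counts $Y_{ij}$ are independent Poisson variables with means $\lambda_{ij}=\bar X_{ij}+c$. They are observed on a set $\Omega\sim{\rm Bern}(s)$ with $s=m/N$. That is, the indicators $\delta_{ij}$ of the events $(i,j)\in\Omega$ have mean $s$ and are independent of each other and of $Y$. The estimator of [16] is any solution $\hat X$ of

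$$
\min_{X\in\mathfrak D}\ f_{\Omega,Y}(X):=\sum_{(i,j)\in\Omega}\big(X_{ij}+c-Y_{ij}\log(X_{ij}+c)\big). \tag{3.1}
$$

The parameters enter our bound through

$$
B=\beta+c,\qquad \rho=\min\Big\{\beta\sqrt r,\ \frac{\tau}{\sqrt{n_m}}+\beta\Big\}.
$$

## 4. Error Bounds

**Theorem 4.1.** *In the setting of Section 3, with probability at least $1-e^{-(n_1+n_2)}$, every solution $\hat X$ of (3.1) satisfies*

$$
\frac{\|\hat X-\bar X\|_F^2}{n_1n_2}\le 4000\,B\,(B+2\rho)\sqrt{\frac{n_1+n_2}{m\min\{1,c\}}}. \tag{4.1}
$$

The proof is given in Appendix B. The theorem of Qiu, Ng and Zhang follows by weakening (4.1).

**Corollary 4.1** ([16, Theorem 4.1]). *In the setting of Section 3, put*

$$
\tilde c=\max\{c,|c-1|\},\qquad T=\frac{\beta^2}{8c},\qquad C_{\beta c}=C_2(\beta+c)e^{T},\qquad C_2=\frac{12000}{\max\{c,\sqrt c\}}.
$$

*With probability at least $1-1/(n_1n_2)$,*

$$
\begin{aligned}
\frac{\|\hat X-\bar X\|_F^2}{n_1n_2}\le{}& C_{\beta c}\big(\beta+c+\log(n_1n_2)\big)\min\Big\{\beta\sqrt r+\tilde c,\ \frac{\tau}{\sqrt{n_m}}+\beta+\tilde c\Big\}\\
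&\times\sqrt{\frac{n_1+n_2}{m}}\sqrt{1+\frac{(n_1+n_2)\log(n_1+n_2)}{m}}.
\end{aligned} \tag{4.2}
$$

*If $m\ge(n_1+n_2)\log(n_1+n_2)$, the last factor can be replaced by $\sqrt2$.*

*Proof.* We have $e^{-n}\le1/N$, and the claim is empty for $N=1$. For $N\ge2$, the number $\max\{1,c\}$ is at most $2\tilde c$ and at most $\frac32(B+\log N)$. Hence

$$
\max\{1,c\}(B+2\rho)\le3(B+\log N)(\rho+\tilde c).
$$

Insert this in (4.1) and use $\max\{1,c\}\sqrt{\min\{1,c\}}=\max\{c,\sqrt c\}$. This gives (4.2) even with $e^T$ and the last factor replaced by $1$. $\square$

**Remark 4.1.** The statement in [16] leaves $C_2>0$ unspecified. Its proof gives an absolute constant divided by $c$, once the factor $1/c$ of [16, Lemma A.1] is kept in the final display, where it is omitted. Our $C_2$ is at most $12000/c$ for all $c>0$, so in particular it is bounded for $c\ge1$.

No absolute constant works for all $c>0$. Let $d\ge512$ be a perfect cube and take

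$$
n_1=n_2=d,\quad m=d^2,\quad \beta=c=d^{-1/3},\quad r=4d^{2/3},\quad \tau=2d^2,\quad \bar X=\beta\mathbf 1.
$$

Over the box $[0,\beta]^{d\times d}$, the unique minimizer $X^\circ$ of $f_{\Omega,Y}$ equals $\beta$ where $Y_{ij}\ge1$ and $0$ elsewhere. By Markov's inequality, with probability at least $1/2$ it has at most $4\beta d^2$ nonzero entries. In that case $\|X^\circ\|_*\le\sqrt d\,\|X^\circ\|_F\le\beta\sqrt{rN}$, and the TV constraint is inactive, so $\hat X=X^\circ$. The left side of (4.2) is then at least $(1-4\beta)\beta^2\ge d^{-2/3}/2$, while the right side is $O(C_2d^{-5/6}\log d)$. Thus $C_2$ must be at least of order $c^{-1/2}/\log(1/c)$, and our value is optimal up to a logarithm as $c\to0$.

**Remark 4.2.** The proof of Theorem 4.1 uses only three properties of the feasible set: it contains $\bar X$, it lies in $[0,\beta]^{n_1\times n_2}$, and its diameter in the nuclear norm is at most $2\rho\sqrt N$. It therefore also covers the estimator of Cao and Xie [3], with $\rho=B\sqrt r$. For fixed $\beta,c$ and $r\ge1$, the error is then $O(\sqrt{r(n_1+n_2)/m})$, which removes the logarithmic factor from [3, Theorem 2].

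## 5. Concluding Remarks

We have derived the error bound of [16], in a stronger form, from one rounding lemma and one scalar moment generating function. The rounding lemma involves neither the noise nor the sampling, so it may be useful for other likelihoods. We have not optimized the numerical constants.

## Appendix A

The first lemma is the only place where the TV constraint is used.

**Lemma A.1.** *Every $X\in\mathfrak D$ satisfies $\|X\|_*\le\rho\sqrt N$.*

*Proof.* The bound $\beta\sqrt{rN}$ is part of the definition of $\mathfrak D$. For the other bound, transpose if necessary so that $n_1\le n_2$. Let $x_i^T$ be the rows of $X$, and let $w_i\in\mathbb R^{n_1}$ be the indicator vector of $\{i+1,\dots,n_1\}$. Then

$$
X=w_0x_1^T+\sum_{i=1}^{n_1-1}w_i(x_{i+1}-x_i)^T.
$$

Since $\|wx^T\|_*=|w||x|$ and $\sum_i|x_{i+1}-x_i|\le\|X\|_{\rm TV}$, we get $\|X\|_*\le\sqrt{n_1}(\beta\sqrt{n_2}+\tau)=(\beta+\tau/\sqrt{n_m})\sqrt N$. $\square$

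The second lemma is the rounding. Expectation with respect to the rounding is denoted by $\mathbb E'$.

**Lemma A.2.** *Let $\kappa\ge1$ and let $k$ be a positive integer. There is a set $\mathfrak C$ of at most $2^{(k+2)n}$ pairs $(W,V)$ of $n_1\times n_2$ matrices, each satisfying*

$$
|W_{ij}|\le2,\qquad 0\le V_{ij}\le4,\qquad \sum_{i,j}V_{ij}\le\frac{28\kappa^2N}{k}, \tag{A.1}
$$

*with the following property. For every $H\in[-1,1]^{n_1\times n_2}$ with $\|H\|_*\le\kappa\sqrt N$, there is a random pair $(W,V)\in\mathfrak C$, with $V$ nonrandom, such that for all $i,j$,*

$$
|\mathbb E'[W_{ij}]-H_{ij}|\le V_{ij},\qquad |\mathbb E'[W_{ij}^2]-H_{ij}^2|\le V_{ij}. \tag{A.2}
$$

*Proof.* A *code* assigns to each row $i$ a positive integer $a_i$ and a string $\xi_i\in\{\pm1\}^k$, and to each column $j$ a positive integer $b_j$ and a string $\eta_j\in\{\pm1\}^k$, subject to $\sum_ia_i\le2n_1$ and $\sum_jb_j\le2n_2$. The vector $a$ is determined by its set of partial sums, a subset of $\{1,\dots,2n_1\}$, and likewise for $b$. So there are at most $4^n2^{kn}$ codes. Given a code, put

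$$
A_{ij}=\kappa\sqrt{a_ib_j},\qquad \phi_{ij}=\frac\pi k\,\#\{l:\xi_{il}\ne\eta_{jl}\},\qquad G_{ij}=A_{ij}\cos\phi_{ij}.
$$

Let $W_{ij}$ be the point of $[-2,2]$ nearest to $G_{ij}$, and let $V_{ij}=\min\{4,7A_{ij}^2/k\}$. These pairs form $\mathfrak C$, and (A.1) holds because $\sum_{i,j}a_ib_j\le4N$.

Now let $H$ be given, with SVD $H=P\Sigma Q^T$. Both $P\Sigma^{1/2}$ and $Q\Sigma^{1/2}$ have squared Frobenius norm $\|H\|_*\le\kappa\sqrt{n_1n_2}$. Rescaling these two factors gives rows $u_i,v_j$ with

$$
H_{ij}=\kappa\langle u_i,v_j\rangle,\qquad \sum_i|u_i|^2\le n_1,\qquad \sum_j|v_j|^2\le n_2.
$$

Take $a_i=\lfloor|u_i|^2\rfloor+1$ and $b_j=\lfloor|v_j|^2\rfloor+1$; this fixes $V$. Append the two coordinates $(\sqrt{a_i-|u_i|^2},0)$ to $u_i$ and $(0,\sqrt{b_j-|v_j|^2})$ to $v_j$. The products $\langle u_i,v_j\rangle$ are unchanged, so $H_{ij}=A_{ij}\cos\theta_{ij}$, where $\theta_{ij}\in[0,\pi]$ is the angle between the extended vectors.

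Draw independent standard Gaussian vectors $g_1,\dots,g_k$, and set $\xi_{il}={\rm sign}\langle u_i,g_l\rangle$ and $\eta_{jl}={\rm sign}\langle v_j,g_l\rangle$. The projection of $g_l$ onto a plane containing $u_i$ and $v_j$ has uniformly distributed direction, so these signs differ with probability $\theta_{ij}/\pi$. Thus $k\phi/\pi$ is binomial, and $\phi$ has mean $\theta$ and variance at most $\pi^2/(4k)$. Put $\sigma=\pi^2A^2/(4k)$. Since $|\cos'|\le1$, $|\cos''|\le1$ and $A\ge1$, Taylor's formula gives

$$
\mathbb E'[(G-H)^2]\le\sigma,\qquad |\mathbb E'[G]-H|\le\sigma/2.
$$

Because $|H|\le1$, we have $|W-H|\le|G-H|$ and

$$
|W-G|\le\max\{0,|G-H|-1\}\le(G-H)^2/4.
$$

Therefore $|\mathbb E'[W]-H|\le3\sigma/4$. The identity $W^2-H^2=(W-H)^2+2H(W-H)$ then gives $|\mathbb E'[W^2]-H^2|\le5\sigma/2$. Both errors are thus at most $7A^2/k$. They are also at most $4$, since $|W|\le2$ and $|H|\le1$. This proves (A.2). $\square$

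## Appendix B. Proof of Theorem 4.1

Put

$$
\kappa=1+\frac{2\rho}{B},\qquad \varepsilon=\sqrt{\frac{n}{m\min\{1,c\}}},\qquad H=\frac{\hat X-\bar X}{B}.
$$

The claim is that $\|H\|_F^2/N\le4000\kappa\varepsilon$. Since $|H_{ij}|\le1$, we may assume $\varepsilon<1$. Let $\mathfrak C$ be the set of Lemma A.2 for $k=\lceil\kappa/\varepsilon\rceil\le2\kappa/\varepsilon$. This set does not depend on the data.

*Step 1. The likelihood inequality.* For $\lambda,\mu\in(0,B]$,

$$
\mu-\lambda-\lambda\log\frac\mu\lambda=\int_\lambda^\mu\frac{x-\lambda}{x}\,dx\ge\frac{(\mu-\lambda)^2}{2B}.
$$

With $\mu=\hat X+c=\lambda+BH$, this reads $\lambda\log(\mu/\lambda)\le B(H-H^2/2)$. As $Y\ge0$, the optimality of $\hat X$ yields

$$
0\le\frac{f_{\Omega,Y}(\bar X)-f_{\Omega,Y}(\hat X)}{B}\le\sum_{i,j}\delta\Big(\frac Y\lambda\Big(H-\frac{H^2}2\Big)-H\Big). \tag{B.1}
$$

*Step 2. A Chernoff bound for each pair.* Fix $(W,V)\in\mathfrak C$. We replace $H$ by $W$ in (B.1) and add an allowance for the rounding error:

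$$
\alpha=W-\frac{W^2}2+2V,\qquad Z=\delta\Big(\frac Y\lambda\,\alpha-W+V\Big).
$$

By (A.1), $\alpha\le9$ and $\alpha^2\le(2|W|+2V)^2\le8W^2+32V$. Let $t=\min\{1,c\}/32$, so that $t\alpha/\lambda\le1$ and $t/\lambda\le1/32$. The Poisson moment generating function and the inequality $e^x\le1+x+x^2$ for $x\le1$ give

$$
\begin{aligned}
\log\mathbb E[e^{tZ}\mid\delta=1]&=\lambda(e^{t\alpha/\lambda}-1)+t(V-W)\\
&\le t\Big(3V-\frac{W^2}2\Big)+\frac{t\alpha^2}{32}\le4tV-\frac{tW^2}4.
\end{aligned}
$$

For $x,y\in[0,1]$ we have $e^{x-y}-1\le(e^x-1)+(e^{-y}-1)\le2x-y/2$. Taking $x=4tV$ and $y=tW^2/4$, we obtain

$$
\mathbb E[e^{tZ}]\le1+s(e^{x-y}-1)\le\exp\Big(st\Big(8V-\frac{W^2}8\Big)\Big).
$$

The $Z_{ij}$ are independent, so by Markov's inequality the bound

$$
\sum_{i,j}Z\le s\sum_{i,j}\Big(8V-\frac{W^2}8\Big)+\frac{4kn}t \tag{B.2}
$$

fails with probability at most $e^{-4kn}$. Since $2^{(k+2)n}e^{-4kn}\le e^{-n}$, with probability at least $1-e^{-n}$ the bound (B.2) holds for every pair in $\mathfrak C$.

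*Step 3. Averaging.* Fix data for which this event occurs, and any solution $\hat X$. By Lemma A.1, $\|H\|_*\le2\rho\sqrt N/B\le\kappa\sqrt N$. So Lemma A.2 supplies a random pair $(W,V)\in\mathfrak C$ for $H$, and we apply $\mathbb E'$ to (B.2). By (A.2),

$$
\mathbb E'[\alpha]\ge H-\frac{H^2}2,\qquad \mathbb E'[V-W]\ge-H,\qquad \mathbb E'[W^2]\ge H^2-V.
$$

The first two inequalities and (B.1) show that the left side of (B.2) has nonnegative average. The third then gives

$$
s\|H\|_F^2\le65s\sum_{i,j}V_{ij}+\frac{32kn}t.
$$

Dividing by $m=sN$ and using (A.1), we conclude that

$$
\frac{\|H\|_F^2}N\le\frac{1820\kappa^2}k+1024k\varepsilon^2\le(1820+2048)\kappa\varepsilon\le4000\kappa\varepsilon.\qquad\square
$$

## References

[1] N. Alon and B. Klartag, Optimal compression of approximate inner products and dimension reduction, in: *Proc. 58th IEEE Symp. Foundations of Computer Science*, (2017), 639–650.

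[2] A.R. Barron, C. Huang, J.Q. Li, and X. Luo, The MDL principle, penalized likelihoods, and statistical risk, in: *Festschrift for Jorma Rissanen*, Tampere University Press, 2008.

[3] Y. Cao and Y. Xie, Poisson matrix recovery and completion, *IEEE Trans. Signal Process.*, **64**:6 (2016), 1609–1620.

[4] O. Catoni and I. Giulini, Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression, arXiv:1712.02747, 2017.

[5] M.S. Charikar, Similarity estimation techniques from rounding algorithms, in: *Proc. 34th ACM Symp. Theory of Computing*, (2002), 380–388.

[6] S. Chatterjee and A. Barron, Information theoretic validity of penalized likelihood, arXiv:1401.6714, 2014.

[7] M.A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, 1-Bit matrix completion, *Inf. Inference*, **3**:3 (2014), 189–223.

[8] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM*, **42**:6 (1995), 1115–1145.

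[9] O. Klopp, Noisy low-rank matrix completion with general sampling distribution, *Bernoulli*, **20**:1 (2014), 282–303.

[10] J. Lafond, Low rank matrix completion with exponential family noise, in: *Proc. 28th Conf. Learning Theory*, 2015.

[11] K. Lee, R.S. Srinivasa, M. Junge, and J. Romberg, Approximately low-rank recovery from noisy and local measurements by convex program, arXiv:2110.15205, 2021.

[12] A.D. McRae and M.A. Davenport, Low-rank matrix completion and denoising under Poisson noise, *Inf. Inference*, **10**:2 (2021), 697–720.

[13] D. Needell and R. Ward, Stable image reconstruction using total variation minimization, *SIAM J. Imaging Sci.*, **6**:2 (2013), 1035–1058.

[14] S. Negahban and M.J. Wainwright, Restricted strong convexity and weighted matrix completion: Optimal bounds with noise, *J. Mach. Learn. Res.*, **13** (2012), 1665–1697.

[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey, in: *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V, École Polytechnique, 1981.

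[16] D. Qiu, M.K. Ng, and X. Zhang, Low-rank matrix completion with Poisson observations via nuclear norm and total variation constraints, *J. Comput. Math.*, **42**:6 (2024), 1427–1451.

[17] Y. Seginer, The expected norm of random matrices, *Combin. Probab. Comput.*, **9**:2 (2000), 149–166.

[18] A. Soni, S. Jain, J. Haupt, and S. Gonella, Noisy matrix completion under sparse factor models, *IEEE Trans. Inf. Theory*, **62**:6 (2016), 3636–3661.

[19] N. Srebro and A. Shraibman, Rank, trace-norm and max-norm, in: *Proc. 18th Conf. Learning Theory*, (2005), 545–560.
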